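# Teaching a Greedy Teammate in a Multi-armed Bandit: The Price of an Unknown Discount Factor

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that joins an ad hoc team rarely knows how long the team will last. In the cooperative bandit of Barrett and Stone, an informed teacher works with a greedy learner, and certain teaching actions can be ruled out for every discount factor. We ask how well a complete policy can do without knowing the discount factor.

For three arms with means $\mu_*>\mu_1>\mu_2$, let $K=(\mu_*-\mu_2)/(\mu_1-\mu_2)$. One simple policy has at most $5.24K$ times the optimal regret, for all discount factors and all distributions with finite means. No factor below $K$ can be guaranteed, even by a randomized teacher that knows the distributions. With four or more arms, no finite factor can be guaranteed. For nonnegative payoffs, the fraction of the optimal payoff that can be guaranteed tends to $1/2$ as the number of arms grows, and a teacher that never teaches already achieves $1/2$. The lower bounds start from an empty history and use finitely supported distributions with rare large payoffs.

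**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]

**General Terms:** Algorithms, Theory

**Keywords:** Ad Hoc Teams, Multi-armed Bandits, Teaching, Competitive Analysis

## 1. INTRODUCTION

Agents that remain in service for a long time will work beside teammates that their designers never saw. Stone et al. [10] call this the *ad hoc team* setting. A knowledgeable agent can often improve such a teammate by demonstration, giving up some of its own reward to do so. Whether that sacrifice pays depends on how long the two will stay together.

Stone and Kraus [12] modeled this trade-off as a bandit problem with a teacher, a greedy learner, and a known number of rounds. Barrett and Stone [3] replaced the known ending by a discount factor $\gamma$. Their rules, such as never pulling the worst of three arms, do not mention $\gamma$. However, the rules do not say when to teach.

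This paper bounds how far advice that is independent of $\gamma$ can be taken. For three arms, we find the best worst-case regret guarantee up to a factor of $5.24$, for every choice of positive means. For four or more arms, we show that no such guarantee exists over arbitrary distributions. The lower bounds apply to teachers that know everything about the problem except $\gamma$.

Section 2 illustrates the question, and Section 3 gives the model. Section 4 proves the upper and lower bounds for three arms, and Section 5 treats more arms. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2. MOTIVATING EXAMPLE

Barrett and Stone describe a new beach-cleaning robot that works with an old one. The old robot visits whichever of its beaches has yielded the most trash on average. The new robot can reach a better beach, but it may visit an old beach to correct its partner's estimate. The old robot will be replaced at an unknown date.

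Discounting treats the replacement as a random event with a known daily probability $1-\gamma$. Suppose that the new robot does not know this probability either, so its partner may last for a week or for a decade. A natural compromise is to teach only occasionally, spending about as much on demonstrations as the partner is losing through mistakes. Balancing of this kind gives a constant competitive ratio in rent-or-buy problems [8].

The difficulty is that the partner keeps learning in the meantime. One lucky day at the wrong beach can make it much harder to persuade. Our lower bounds show that no compromise avoids this problem.

## 3. MULTI-ARMED BANDIT

The learner can pull $\text{Arm}_1,\dots,\text{Arm}_z$, where $z\ge2$. The teacher can pull these arms and also $\text{Arm}_*$. Each arm has its own i.i.d. sequence of payoffs, independent of the other arms, and each pull uses the next entry. The means are finite and satisfy $\mu_*>\mu_1>\dots>\mu_z$. We write

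$$c=\mu_*-\mu_1,\qquad \Delta=\mu_1-\mu_2,\qquad K=\frac{c+\Delta}{\Delta}.$$

In each round $t=1,2,\dots$, the teacher pulls and then the learner pulls. Both agents see all results. The learner chooses its arm with the highest sample mean. An unseen arm has sample mean $+\infty$, and ties are broken by a fixed order.

A teacher's *policy* may be randomized and may depend on the history and on the distributions. Our upper bound allows any fixed initial record of observations. Our lower bounds start with no observations.

Let $V_\gamma(\pi)$ be the team's expected total payoff under policy $\pi$, with round $t$ weighted by $\gamma^{t-1}$. The *loss* $\ell_t$ of round $t$ is $\mu_*+\mu_1$ minus the means of the two arms pulled. Thus $0\le\ell_t\le\ell_{\max}:=2(\mu_*-\mu_z)$. Let $L_t=\ell_1+\dots+\ell_t$.

**Definition 1.** The *regret* of $\pi$ is

$$R_\gamma(\pi)=\frac{\mu_*+\mu_1}{1-\gamma}-V_\gamma(\pi)=\sum_{t\ge1}\gamma^{t-1}E[\ell_t]=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}E[L_t(\pi)]. \tag{1}$$

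Let $R^*_\gamma=\inf_\pi R_\gamma(\pi)$ and $V_\gamma^*=\sup_\pi V_\gamma(\pi)$.

**Definition 2.** A policy $\pi$ is *$\rho$-competitive* on an instance if $R_\gamma(\pi)\le\rho R^*_\gamma$ for every $\gamma\in(0,1)$.

By (1), a policy within a factor $\rho$ of the least expected loss at every finite horizon is $\rho$-competitive. Our lower bounds on $\rho$ therefore also hold in the model of Stone and Kraus when the number of rounds is unknown.

## 4. THREE ARMS WITH ARBITRARY DISTRIBUTIONS

In this section $z=2$. Once both of the learner's arms have been seen, the rules in [3] leave one decision open: whether to pull $\text{Arm}_1$ when the learner prefers $\text{Arm}_2$. We show that always doing so has the best worst-case guarantee, up to a constant factor.

### 4.1 Always correcting the learner costs a factor of at most $5.24K$

**Definition 3.** The *corrective policy* $C$ pulls $\text{Arm}_1$ if the learner would choose $\text{Arm}_2$ given the current observations, including when $\text{Arm}_2$ is unseen. Otherwise it pulls $\text{Arm}_*$.

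This policy needs to know only the order of the means.

**Theorem 1.** *Let $z=2$. For all distributions with finite means, every initial record, every policy $\pi$, and every $t$,*

$$E[L_t(C)]\le(3+\sqrt5)\,K\,E[L_t(\pi)].$$

*In particular, $C$ is $(3+\sqrt5)K$-competitive.*

The idea is to run $C$ and $\pi$ on the same payoff sequences. Each correction made by $C$ is then charged either to a teaching pull of $\pi$ or to a pull of $\text{Arm}_2$ under $\pi$.

Let the point $(i,j)$, in *column* $i$ and *row* $j$, represent $i$ new pulls of $\text{Arm}_1$ and $j$ new pulls of $\text{Arm}_2$. Call the point *good* if the learner would choose $\text{Arm}_1$ there, and *bad* otherwise. These labels depend on the payoffs but not on the policy.

A policy traces a path that moves right and up from $(0,0)$. Only the teacher can move right from a bad point. A round of $C$ that starts at $(i,j)$ has one of the three types in Table 1.

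| Type | $(i,j)$ | $(i+1,j)$ | Round ends at | Loss |
|---|---|---|---|---|
| Free | good | either | $(i+1,j)$ | $0$ |
| Success | bad | good | $(i+2,j)$ | $c$ |
| Failure | bad | bad | $(i+1,j+1)$ | $c+\Delta$ |

Table 1: The rounds of the corrective policy.

**Definition 4.** $h_\pi(i)$ is the row in which the path of $\pi$ moves from column $i$ to column $i+1$. It is $\infty$ if this move never occurs.

**Lemma 1.** *For every $\pi$ and every $i$, $h_C(i)\le h_\pi(i)$.*

*Proof.* We have $h_C(0)=0$. Suppose the claim holds for $i$, and let $j=h_C(i)$. By Table 1, $h_C(i+1)=j+1$ if $(i,j)$ and $(i+1,j)$ are both bad, and $h_C(i+1)=j$ otherwise.

Since $h_\pi$ is nondecreasing, we need only consider the case where both points are bad and $h_\pi(i)=j$. The move of $\pi$ from $(i,j)$ to $(i+1,j)$ is then the teacher's. The learner moves next and goes up, so $h_\pi(i+1)\ge j+1$. □

Lemma 1 will control the failures. To control the successes, we show that a random walk is unlikely to keep falling below a level and recovering in a single step. Let $\varphi=(1+\sqrt5)/2$.

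**Lemma 2.** *Let $G$ be $(0,\infty)$ or $[0,\infty)$. Let $W_k=w+Y_1+\dots+Y_k$, where the $Y_k$ are i.i.d. and $w\notin G$. List the times at which $W_k\notin G$ as $0=\tau_1<\tau_2<\cdots$. Let $M$ be the supremum of the $r\ge0$ such that $\tau_i$ exists and $W_{\tau_i+1}\in G$ for all $1\le i\le r$. Then $E[M]\le\varphi$.*

*Proof.* Let $p=P(Y_1>0)$. Every recovery needs a positive step, so $P(M\ge r)\le p^r$. If $p\le1/\varphi$, this gives $E[M]\le p/(1-p)\le\varphi$.

For larger $p$, we first show that $P(M\ge2)\le1-p$. Suppose that $M\ge2$ and $\tau_2=m$. Then $m\ge2$, the values $W_1,\dots,W_{m-1}$ and $W_{m+1}$ lie in $G$, and $W_m\notin G$.

Reverse the order of the first $m$ increments, which preserves their joint distribution. The new walk satisfies

$$W'_k=w+W_m-W_{m-k}<w\quad(1\le k<m),\qquad W'_m=W_m,\qquad W'_{m+1}=W_{m+1}.$$

So it begins with a negative step and first enters $G$ at time $m+1$. Hence

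$$P(M\ge2,\ \tau_2=m)\le P(Y_1<0,\ W\text{ first enters }G\text{ at time }m+1).$$

The events on the right are disjoint for different $m$. Summing gives $P(M\ge2)\le1-p$.

This bound holds for every $w\notin G$. Restarting the walk at $\tau_3,\tau_5,\dots$ gives $P(M\ge2r)\le(1-p)^r$ and $P(M\ge2r+1)\le p(1-p)^r$. Therefore $E[M]\le1/p$, which is less than $\varphi$ when $p>1/\varphi$. □

Now fix $\pi$ and $t$. Let $(I,J)$ be the position of $\pi$ after $t$ rounds, and let $T$ count its teacher's pulls of $\text{Arm}_1$ and $\text{Arm}_2$ in those rounds. Then

$$I+J=t+T,\qquad L_t(\pi)=cT+\Delta J. \tag{2}$$

Run $C$ forever, and call one of its rounds *early* if it starts in a column smaller than $I$. An early success starting at $(i,j)$ is *matched* if $h_\pi(i)=j$. Otherwise it is *unmatched*, and Lemma 1 gives $j<h_\pi(i)\le J$. Let $U$ be the number of unmatched successes.

**Lemma 3.** $E[U]\le\varphi E[J]$.

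*Proof.* Fix a row $j$. It can contain an unmatched success only if $J>j$, that is, only if the path of $\pi$ leaves row $j$ within $t$ rounds. Condition on the run of $\pi$ up to the moment when that upward move is chosen, and let $a$ be the column where this happens. The first $j$ payoffs of $\text{Arm}_2$ and the first $a$ payoffs of $\text{Arm}_1$ are now known. The later payoffs of $\text{Arm}_1$ are still i.i.d. Every unmatched success in row $j$ starts in a column at least $a$.

If $\text{Arm}_2$ is unseen in row $j$, the row contains no successes. Otherwise let $\bar x_2$ be its sample mean in that row. Let $b\ge a$ be the first column in which $C$ starts a round at a bad point of row $j$. The event $b\le i$ is determined by the known information and the first $i$ payoffs of $\text{Arm}_1$, so $b$ is a stopping time.

If $b$ is finite, then $\text{Arm}_1$ has been seen at column $b$. Let $W_k$ be the sum of $x-\bar x_2$ over all payoffs $x$ of $\text{Arm}_1$ on record at column $b+k$. The point $(b+k,j)$ is good exactly when $W_k\in G$, where the tie-breaking order determines $G$. By Table 1, the number of successes in row $j$ from column $b$ onward is the quantity $M$ of Lemma 2.

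Row $j$ therefore contributes at most $\varphi P(J>j)$ to $E[U]$. Summing over $j\ge0$ proves the lemma. □

*Proof of Theorem 1.* Suppose that $C$ has $n$ early rounds, including $s$ successes and $f$ failures.

We may assume that the teacher under $\pi$ pulls $\text{Arm}_1$ in round $t+1$, since this does not affect $L_t(\pi)$. Lemma 1 then gives $f=h_C(I)\le h_\pi(I)=J$.

At each matched success, the teacher under $\pi$ moves right from the same bad point within the first $t$ rounds. Hence $s\le T+U$.

The early rounds advance $n+s\ge I$ columns. By (2),

$$t-n\le t-I+s=J-T+s\le J+U.$$

So at most $J+U$ of the first $t$ rounds of $C$ are not early, and each of them loses at most $c+\Delta$. Altogether,

$$L_t(C)\le c(T+U)+(c+\Delta)(2J+U)\le cT+2K\Delta(J+U).$$

By Lemma 3, $E[L_t(C)]\le cE[T]+(2+2\varphi)K\Delta E[J]$. Since $2+2\varphi=3+\sqrt5$, the theorem follows from (2) and (1). □

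### 4.2 What the learner sees can be separated from the means

Both lower bounds use the following observation. A sufficiently rare payoff can set an arm's mean while being very unlikely to appear during the rounds that matter.

**Definition 5.** In a *signal game*, the learner's arms emit independent i.i.d. sequences of signals from finite sets. Play starts with no observations, and the learner follows a fixed rule based on the observed signals. Losses and regret are computed from prescribed numbers $\mu_*>\mu_1>\dots>\mu_z>0$, which need not be related to the signals.

The game is *greedy* if, for every $N$, the signals can be given distinct real scores such that the learner acts as the greedy learner on those scores during the first $N$ rounds.

**Lemma 4.** *Fix a greedy signal game, a finite set $\Gamma\subset(0,1)$, and $\eta>0$. There is a bandit instance with the prescribed means and finitely supported nonnegative payoffs that has the following property. Every policy in either problem has a counterpart in the other whose regret differs by at most $\eta$ for every $\gamma\in\Gamma$.*

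*Proof.* Choose scores for a given $N$. Apply one increasing affine map to all of them so that they lie in $[0,\mu_z)$. This does not change the learner's choices.

Let $\text{Arm}_i$ pay its score with probability $1-\xi$. With probability $\xi$, let it pay an exceptional constant, chosen to make its mean $\mu_i$. This constant exceeds $\mu_i$, so it differs from all scores. Let $\text{Arm}_*$ always pay $\mu_*$.

Translate a policy by identifying signals with scores. The translated policy pulls $\text{Arm}_*$ after round $N$ or after any exceptional payoff. Except with probability at most $2zN\xi$, the two runs agree for $N$ rounds. Their regrets therefore differ by at most $\ell_{\max}(\gamma^N+2zN\xi)/(1-\gamma)$. Take $N$ large and then $\xi$ small. □

### 4.3 No teacher can guarantee a factor below $K$

**Theorem 2.** *Fix any $\mu_*>\mu_1>\mu_2>0$ and any $\rho<K$. There is an instance with these means and finitely supported nonnegative payoffs on which, from the empty history, no policy is $\rho$-competitive.*

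The construction is a sequence of races. In each race, the teacher tries to obtain a convincing payoff from $\text{Arm}_1$ before the learner obtains an even better one from $\text{Arm}_2$. Losing a race starts a much longer one.

Teaching at half the full rate roughly doubles the chance of losing a race, and these factors multiply across races. To be competitive at the longest time scale, the teacher must therefore teach at almost the full rate in some race. But if the team is likely to end early in that race, the teaching is wasted. The team then loses $c+\Delta$ per round where it could have lost $\Delta$.

Fix an integer $m\ge1$ and $\theta\in(0,1)$, and let $\varepsilon$ be small. All asymptotic notation in this subsection refers to $\varepsilon\to0$, with $m$, $\theta$, and the means fixed. It is uniform over policies.

**Definition 6.** In the *record game*, the signals are integer ranks. For $1\le k\le m$:

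- $\text{Arm}_1$ emits rank $2k$ with probability $a_k=\varepsilon^{2k-1}$.
- $\text{Arm}_2$ emits rank $2k+1$ with probability $b_k=\varepsilon^{2k}$.

With the remaining probability, they emit ranks $0$ and $1$ respectively. Let $r_1$ and $r_2$ be the highest ranks seen on the two arms, initialized to $0$ and $1$. The learner pulls unseen arms first, in the fixed order. Afterward it pulls the arm with the larger $r_i$.

This signal game is greedy. Give rank $r$ the score $(2N+1)^r$. An average of at most $2N$ scores that includes $(2N+1)^r$ exceeds the score of every lower rank.

For $1\le k\le m+1$, define

$$\alpha_k=\sum_{i=k}^m a_i,\qquad \beta_k=\sum_{i=k}^m b_i,\qquad H_k=\theta\varepsilon^{-(2k-1)},\qquad \gamma_k=1-\frac1{H_k}.$$

**Lemma 5.** *In the record game, $R^*_{\gamma_k}\le(1+o(1))\Delta\theta\varepsilon^{-k}$ for $1\le k\le m+1$.*

*Proof.* For $k=1$, always pulling $\text{Arm}_*$ has regret at most $\Delta H_1$, as required.

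For $k\ge2$, first consider $C$. All of its losses and all pulls of $\text{Arm}_2$ occur in *teaching rounds*, those in which the teacher pulls $\text{Arm}_1$. For $i\le m$, let $w_i$ be the expected number of teaching rounds that start with $r_2\le2i-1$. Let $p_i$ be the probability that $r_2$ ever exceeds $2i-1$. Then $p_i\le\beta_iw_i$.

At most one teaching round starts with $\text{Arm}_2$ unseen. Once it has been seen, and while $r_2=2i-1$, each teaching pull ends all further teaching with probability at least $a_i$. Hence $w_1\le1+1/a_1$, and for $i\ge2$,

$$w_i\le w_{i-1}+\frac{p_{i-1}}{a_i}\le\Big(1+\frac{\beta_{i-1}}{a_i}\Big)w_{i-1}=\frac{1+o(1)}{\varepsilon}\,w_{i-1}.$$

It follows that $w_i\le(1+o(1))\varepsilon^{-i}$ and $p_i\le(1+o(1))\varepsilon^i$.

Now follow $C$ until $r_2>2k-3$, and pull $\text{Arm}_*$ from then on. The regret at $\gamma_k$ is at most

$$(c+\Delta)w_{k-1}+\Delta p_{k-1}H_k\le(1+o(1))\Delta\theta\varepsilon^{-k}.\qquad\square$$

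Next, fix an arbitrary policy $\pi$.

**Definition 7.** The *opening* lasts until the first moment at which $r_1>r_2$. *Stage $k$* is the part of the opening during which $r_2=2k-1$. A pull belongs to the stage in force just before it is made.

Let $q_k$ be the probability that stage $k$ is entered, and put $Q_k=q_k/\varepsilon^{k-1}$. Thus $Q_1=1$. For $k\le m$, let $x_k$, $y_k$, and $d_k$ be the expected numbers of pulls of $\text{Arm}_1$, $\text{Arm}_2$, and $\text{Arm}_*$ in stage $k$.

The next lemma says that skipping teaching in one stage makes the next stage more likely.

**Lemma 6.** *For $k\le m+1$, we have $Q_k\ge1-o(1)$. For $k\le m$,*

$$\varepsilon^kd_k\le(1+o(1))Q_{k+1}-(1-o(1))Q_k+o(1).$$

*Proof.* Let $k\le m$. A stage is a block of alternating pulls in which the learner always chooses $\text{Arm}_2$, apart from at most one exploratory pull of $\text{Arm}_1$. If the stage contains $Y$ pulls of $\text{Arm}_2$, then the learner makes at most $Y+1$ pulls in it and the teacher makes at most $Y+2$. Therefore

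$$x_k+d_k\le y_k+3q_k. \tag{3}$$

A pull of $\text{Arm}_1$ ends the stage with probability $\alpha_k$. A pull of $\text{Arm}_2$ ends it with probability $\beta_k>0$, and starts stage $k+1$ with probability $b_k$. A stage that is entered almost surely ends, and does so only once. Hence

$$q_k=\alpha_kx_k+\beta_ky_k,\qquad q_{k+1}\ge b_ky_k. \tag{4}$$

By (3) and (4), $(1-3\alpha_k)q_k\le(\alpha_k+\beta_k)y_k$. Since $\alpha_k+\beta_k=(1+o(1))\varepsilon^{2k-1}$, we obtain

$$Q_{k+1}\ge\varepsilon^ky_k\ge(1-o(1))Q_k.$$

The first claim follows by induction. Eliminating $x_k$ from (3) and (4) gives

$$d_k\le(1+\beta_k/\alpha_k)\,y_k-q_k/\alpha_k+3.$$

Multiplying by $\varepsilon^k$ and using $\beta_k/\alpha_k=\varepsilon$ proves the second claim. □

**Lemma 7.** *Let $\rho_k=R_{\gamma_k}(\pi)/(\Delta\theta\varepsilon^{-k})$. Then*

$$\rho_k\ge(1-o(1))\frac{Q_k}{1+2\theta}\qquad(k\le m+1), \tag{5}$$

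$$\rho_k\ge(1-o(1))\frac{KQ_k}{1+2\theta}-\frac K\theta\,\varepsilon^kd_k\qquad(k\le m). \tag{6}$$

*Proof.* Let $\tau$ be the round in which stage $k$ is entered. Set $\tau=0$ for $k=1$, and $\tau=\infty$ if the stage is never entered. We first show that

$$E[\gamma_k^\tau]\ge(1-o(1))q_k. \tag{7}$$

This is immediate for $k=1$. For $k\ge2$, let $n=\lceil\varepsilon^{-(2k-3/2)}\rceil$, so that $\gamma_k^n=1-o(1)$. If $n<\tau<\infty$, then the first $n$ rounds lie in earlier stages. The first $n-1$ ranks of $\text{Arm}_2$ are then all below $2k-1$. This has probability at most $(1-b_{k-1})^{n-1}=\exp(-\Omega(\varepsilon^{-1/2}))$, which is $o(q_k)$ by Lemma 6. This proves (7).

Let $F$ be the expected $\gamma_k$-discounted number of rounds both of whose pulls belong to stage $k$. Each pull ends the stage with probability at most $\alpha_k$. Given the history at entry, round $\tau+s$ is therefore counted with probability at least $(1-\alpha_k)^{2s}\ge(1-2\alpha_k)^s$. Using $\alpha_kH_k\le(1+o(1))\theta$, we get

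$$F\ge E[\gamma_k^\tau]\sum_{s\ge1}\gamma_k^{s-1}(1-2\alpha_k)^s\ge E[\gamma_k^\tau]\,\frac{1-2\alpha_k}{1/H_k+2\alpha_k}\ge(1-o(1))\frac{Q_k\,\theta\varepsilon^{-k}}{1+2\theta}.$$

In these rounds, every pull by the learner loses $\Delta$, with at most one exception. Every pull by the teacher loses at least $c$, unless it is a pull of $\text{Arm}_*$. Thus $R_{\gamma_k}(\pi)\ge\Delta(F-1)$. For $k\le m$, we also have $R_{\gamma_k}(\pi)\ge(c+\Delta)F-\Delta-cd_k$. Dividing by $\Delta\theta\varepsilon^{-k}$, and using $c/\Delta\le K$ and $Q_k\ge1-o(1)$, gives (5) and (6). □

*Proof of Theorem 2.* If some $Q_k$ exceeds $4K$, then (5) gives $\rho_k>K$ for small $\varepsilon$.

Otherwise all $Q_k$ are at most $4K$. The sum of the $m$ differences $Q_{k+1}-Q_k$ telescopes, so one of them is at most $4K/m$. For that $k$, Lemma 6 and (6) give

$$\rho_k\ge\frac K{1+2\theta}-\frac{4K^2}{\theta m}-o(1).$$

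Fix $\rho'$ with $\max(\rho,0)<\rho'<K$. Choose $\theta$ small, then $m$ large, and then $\varepsilon$ small. By Lemma 5, every policy in the record game has $R_{\gamma_k}(\pi)\ge\rho'R^*_{\gamma_k}$ for some $k\le m+1$.

Finally, $R^*_{\gamma_k}\ge\gamma_k\Delta>0$, because $\text{Arm}_2$ is pulled by round 2. Lemma 4, with $\Gamma=\{\gamma_1,\dots,\gamma_{m+1}\}$ and $\eta$ small enough, gives the required instance. □

## 5. MORE THAN THREE ARMS

With three arms, Lemma 1 shows that one policy keeps the learner off the wrong arm as well as any other, column by column. With more arms, the teacher can also choose *which* wrong arm occupies the learner while $\text{Arm}_1$ is being demonstrated. We make this choice irreversible, and we make each choice right for only one of several discount factors.

**Theorem 3.** *Fix $z\ge3$, any means $\mu_*>\mu_1>\dots>\mu_z>0$, and $\varepsilon>0$. There are an instance with these means and finitely supported nonnegative payoffs, and discount factors $\gamma_2,\dots,\gamma_z$, such that from the empty history:*

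1. *$(1-\gamma_k)R^*_{\gamma_k}\le\varepsilon$ for every $k$.*
2. *Every policy $\pi$ has $(1-\gamma_k)R_{\gamma_k}(\pi)\ge\dfrac{z-2}{z-1}\,\Delta-\varepsilon$ for some $k$.*

We build the scores from variables whose sample means move from $0$ to about $1$ within a prescribed window.

**Lemma 8.** *Let $\delta,\eta\in(0,1)$ and let $a\ge1$ be an integer. Let $Z$ equal $a/\delta$ with probability $\delta/a$, and $0$ otherwise. For every sufficiently large integer $b>a$, the averages $\bar Z(n)$ of i.i.d. copies of $Z$ satisfy all of the following with probability at least $1-3\delta$:*

$$\bar Z(n)=0\ \text{ for }n\le a,\qquad |\bar Z(n)-1|\le\eta\ \text{ for }n\ge b,\qquad 0\le\bar Z(n)\le1/\delta\ \text{ for all }n.$$

*Proof.* Each property fails with probability at most $\delta$. For the first, use a union bound. For the second, use the strong law of large numbers and $E[Z]=1$. For the third, averages of nonnegative integrable i.i.d. variables form a reverse martingale, so Doob's maximal inequality gives $P(\sup_n\bar Z(n)>\lambda)\le E[Z]/\lambda$ [6]. □

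Call such a variable a *switch with window $(a,b)$*. Fix $0<\delta<1/(9z)$, and set

$$u_1=0,\qquad u_k=(\delta/4)^{z+1-k}\quad(2\le k\le z),\qquad \eta=u_2/20.$$

Then $u_k/\delta\le1/4$, and $u_j/\delta\le u_k/4$ whenever $j<k$. Choose independent switches with these values of $\delta$ and $\eta$, in the following order:

1. $A_3,\dots,A_z$ have window $(1,m_1)$, where $m_1\ge z$.
2. $A_2$ has window $(m_1,m_2)$.
3. $A_1$ has window $(2zm_2,N_1)$.
4. For $k=2,\dots,z$ in turn, $B_k$ and $D_k$ have window $(2N_{k-1},s_k)$. Then set $N_k=\lceil s_k/\delta^2\rceil$ and $\gamma_k=1-\delta/s_k$.

Consider the signal game in which the learner is greedy and the signals are the scores

$$X_1=A_1-\sum_{k=2}^z\frac{u_k-u_{k-1}}2D_k,\qquad X_2=\frac14+\frac34A_2-u_2B_2,\qquad X_k=A_k-u_kB_k\quad(k\ge3).$$

Each pull uses fresh copies of the switches. Let $\bar x_i(n)$ be the average of the first $n$ scores of $\text{Arm}_i$.

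There are fewer than $3z$ switches. So the event $\mathcal E$ that all of them satisfy Lemma 8 has probability at least $1-9z\delta$. On $\mathcal E$, substitution gives these facts for $2\le k\le z$:

- **(a)** $\bar x_1(n)=0$ for $n\le2zm_2$, and $\bar x_k(1)=0$ if $k\ge3$. Also, $\bar x_2(n)=1/4$ for $n\le m_1$.
- **(b)** Let $n\ge m_2$, or let $k\ge3$ and $n\ge m_1$. Then $\bar x_k(n)\ge1-\eta-u_k/\delta>1/2$. If also $n\le2N_{k-1}$, then $\bar x_k(n)\ge1-\eta$.
- **(c)** $\bar x_2(n)\ge1/4$ for all $n$. This follows from $\bar B_2(n)=0$ when $n\le m_2$, and from (b) otherwise.
- **(d)** $\bar x_k(n)\le1-u_k+2\eta$ for $n\ge s_k$.
- **(e)** $|\bar x_1(n)-(1-u_k/2)|\le2\eta$ for $s_k\le n\le2N_k$.

Give round $t$ the *$k$-weight* $(1-\gamma_k)\gamma_k^{t-1}$. These weights sum to $1$. Any $s_k$ rounds have total $k$-weight at most $\delta$. The rounds after $N_k$ have total $k$-weight $\gamma_k^{N_k}\le e^{-1/\delta}\le\delta$.

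**Lemma 9.** *In this signal game, $(1-\gamma_k)R^*_{\gamma_k}\le(3+9z)\delta\,\ell_{\max}$ for $2\le k\le z$.*

*Proof.* Let the teacher pull $\text{Arm}_k$ for $s_k$ rounds, then $\text{Arm}_1$ for $s_k$ rounds, and then $\text{Arm}_*$ forever. Assume that $\mathcal E$ holds.

All of the learner's arms have been seen by round $z\le m_1$. By (a) and (c), each $\text{Arm}_j$ with $j\notin\{1,2,k\}$ is pulled only once.

If $k\ge3$, then $\text{Arm}_2$ has at most $m_1$ pulls at the end of round $m_1$, so its average is $1/4$. By (b), the average of $\text{Arm}_k$ exceeds $1/2$ from then on. So $\text{Arm}_2$ is never pulled again.

Thus, after round $m_1$, the learner chooses between $\text{Arm}_1$ and $\text{Arm}_k$. In rounds $2s_k+1,\dots,N_k$, facts (d) and (e) give

$$\bar x_1\ge1-u_k/2-2\eta>1-u_k+2\eta\ge\bar x_k.$$

These rounds have no loss, and the other rounds have total $k$-weight at most $3\delta$. Adding the probability that $\mathcal E$ fails proves the bound. □

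**Lemma 10.** *Every policy $\pi$ in this signal game satisfies*

$$\sum_{k=2}^z(1-\gamma_k)R_{\gamma_k}(\pi)\ge(z-2)(1-2\delta)(1-9z\delta)\Delta.$$

*Proof.* Assume that $\mathcal E$ holds, and consider any sequence of teacher actions. During the first $zm_2$ rounds, (a) and (c) show that the learner pulls $\text{Arm}_1$ at most once. So some $\text{Arm}_j$ with $j\ge2$ has at least $m_2$ pulls by the end of those rounds.

Fix any $k\in\{2,\dots,z\}$ other than $j$. Consider a turn of the learner, within the first $N_k$ rounds, at which $\text{Arm}_1$ already has at least $s_k$ pulls. Since $s_k>2zm_2$, this turn comes after round $zm_2$. By (e), $\bar x_1\le1-u_k/2+2\eta$.

*Case 1: $j>k$.* Then $\text{Arm}_j$ has at most $2N_k\le2N_{j-1}$ pulls, so (b) gives $\bar x_j\ge1-\eta$.

*Case 2: $j<k$.* Then (b) gives $\bar x_j\ge1-\eta-u_j/\delta\ge1-\eta-u_k/4$.

Since $3\eta<u_k/4$, both cases give $\bar x_j>\bar x_1$. Hence the learner pulls $\text{Arm}_1$ at most $s_k$ times in the first $N_k$ rounds. The rounds in which it pulls another arm therefore have $k$-weight at least $1-2\delta$, and each loses at least $\Delta$.

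This holds for $z-2$ values of $k$ on every outcome in $\mathcal E$. Taking expectations proves the lemma. □

*Proof of Theorem 3.* One of the $z-1$ terms in Lemma 10 is at least their average. For small $\delta$, Lemmas 9 and 10 thus give both claims in the signal game, with $\varepsilon/2$ in place of $\varepsilon$. Lemma 4, with error $\varepsilon/2$, transfers them to a bandit instance. □

**Corollary 1.** *Let $z\ge3$.*

1. *For any positive ordered means and any finite $\rho$, there is an instance with those means on which no policy is $\rho$-competitive.*
2. *For every $\varepsilon>0$, there is an instance with nonnegative payoffs on which every policy $\pi$ satisfies, for some $\gamma$,*

$$V_\gamma(\pi)\le\Big(\frac12+\frac1{2(z-1)}+\varepsilon\Big)V_\gamma^*.$$

3. *On every instance with nonnegative payoffs, always pulling $\text{Arm}_*$ earns at least $V^*_\gamma/2$ for every $\gamma$.*

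*Proof.* For the first claim, take the error in Theorem 3 sufficiently small.

For the second, also take $\mu_*$ and $\mu_1$ close to $1$ and the other means close to $0$. Up to an arbitrarily small error, $(1-\gamma_k)V^*_{\gamma_k}$ is then $2$ for every $k$, while $(1-\gamma_k)V_{\gamma_k}(\pi)$ is at most $2-\frac{z-2}{z-1}=1+\frac1{z-1}$ for some $k$.

For the third, the teacher alone earns $\mu_*/(1-\gamma)$, and $V_\gamma^*\le2\mu_*/(1-\gamma)$. □

## 6. RELATED WORK

The teacher and learner bandit is due to Stone and Kraus [12]; see also the journal treatment by Stone et al. [11]. They give rules that exclude actions, and a dynamic program for discrete payoffs when the number of rounds is known.

The closest work is that of Barrett and Stone [3], who introduced the discounted version and whose example prompted our question. The comparison of two policies on shared payoff sequences comes from [12] and [3]. Those papers use it to show that particular actions are dominated. To our knowledge, no earlier work bounds the competitive ratio of a single teacher across discount factors or horizons. Our proofs do not assume their exclusion rules.

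Brafman and Tennenholtz [5] studied an embedded teacher in repeated games. Barrett et al. [2] studied ad hoc bandit teams that can communicate. Banihashem et al. [1] quantify how often greedy and other myopic learners settle on a wrong arm when they have no teacher.

The comparison with an agent that knows when the task will end follows competitive analysis, as in Karlin et al. [8]. Salomon and Audibert [9] show that not knowing the horizon can weaken deviation guarantees for a single bandit agent that must learn the distributions. Our teacher already knows them.

Blackwell [4] proved that a finite Markov decision process has one policy that is optimal for all discount factors close enough to $1$. That result does not provide a guarantee over all discount factors, and the state space here is infinite. Finally, the reversal of increments in Lemma 2 is the classical duality method for random walks [7, Chapter XII].

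## 7. CONCLUSIONS AND FUTURE WORK

With three arms and positive means, the best worst-case regret ratio for a teacher that does not know the discount factor lies between $K$ and $(3+\sqrt5)K$. Always correcting the learner achieves the upper bound. One additional arm makes the ratio unbounded. With many arms and nonnegative payoffs, the best worst-case payoff guarantee approaches that of never teaching.

We have not determined the exact constant for three arms. For a fixed $z\ge3$, we have placed the best payoff guarantee only between $\frac12$ and $\frac12+\frac1{2(z-1)}$. Our lower bounds also rely on rare payoffs at widely separated scales, so they do not settle the question for Bernoulli or Gaussian arms. It would be useful to know which restrictions on the distributions let one teacher serve all time scales when there are many arms.
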